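\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Noise-driven transition in a random neural network:\\
an elementary solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The phase transition found by Huepe and Aldana-Gonz\'alez in a noisy
Boolean network with random connections and independent, identically
distributed weights is derived by elementary means. In the infinite
network, each time step multiplies the size of the magnetization by a
noise factor and a gain. If the maximum gain exceeds one, it fixes the
critical noise, and the transition is continuous exactly when this
maximum is attained only at zero magnetization. A continuous
transition with non-zero cubic coefficient has exponent $1/2$ and the
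amplitude given by those authors. Both conditions are taken for
granted in their derivation. They are proved here, at connectivity
three or more, for equal positive weights and for positive weights
with a non-increasing density. Examples show that each can fail.
\end{abstract}

\section{Introduction}

Networks of two-state elements serve as models of gene regulation
\cite{Kauffman}, of memory \cite{Hopfield} and of computation with
unreliable components \cite{vN}. In each setting one wants to know how
much noise a collective state can withstand.

Huepe and Aldana-Gonz\'alez \cite{HA} addressed this question for a
randomly wired network of weighted majority gates. They obtained a
polynomial equation for the magnetization, the critical noise, and a
square-root law for the order parameter. Their calculation treats the
inputs of a gate as independent, takes the Fourier transform of the
local field, inverts it, regularizes an integral formally and
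evaluates another along a contour. Its last step rests on two
premises: continuity of the transition, which is read off simulations,
and negativity of a coefficient $a_3$, which is asserted. They suggest
that any non-symmetric weight density will do, and the result is
reported in that form in \cite{ACK}.

The model was extended to scale-free networks in \cite{AL}. For equal
weights, Peixoto \cite{Peixoto} gives a short derivation in the
annealed approximation, based on an explicit formula for the majority
gate \cite{ES}. For general gates, Mozeika and Saad \cite{MS} obtain
the evolution equation from the saddle point of a generating
functional, and deduce an upper bound on the critical noise.

The proof below allows any weight distribution and has three steps.
The ancestors of an element form a tree, which gives a closed equation
for the magnetization. Reversing all inputs reverses the output, which
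makes this equation odd. Dividing by the magnetization then shows the
whole transition in the graph of one function, the gain. The first
step is the argument of Derrida, Weisbuch, Gardner and Zippelius
\cite{DW,DGZ}, and it proves the independence assumed in \cite{HA}.
The second uses the standard expansion of a Boolean function under a
product measure (see \cite{OD} and \cite[eq.~(17)]{MS}), and replaces
all the Fourier and complex analysis by one line. The third gives the
threshold, the criterion for continuity and the convergence of the
dynamics, with no formula for the gate and no concavity.

Section \ref{sec:model} sets up the model and section \ref{sec:result}
states the theorem, whose entire proof is section \ref{sec:solution}.
Section \ref{sec:examples} verifies the two premises for a class
containing both examples of \cite{HA}, and shows that neither can be
dropped for general weights. Section \ref{sec:conclusions} concludes.

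\section{Definition of the model}\label{sec:model}

There are $N$ elements $\sigma_i\in\{-1,+1\}$. Element $i$ has $K$
\emph{linkages} $i_1,\dots,i_K$, drawn uniformly from $\{1,\dots,N\}$,
and $K$ weights $c_{i1},\dots,c_{iK}$, drawn from a probability
distribution $\mathrm{P}_c$ on the real line. These choices are
independent and are made once and for all. We require neither a
density nor moments of $\mathrm{P}_c$.

For a noise intensity $\eta\in[0,1/2]$, all elements are updated
simultaneously by
\[
\sigma_i(t+1)=\pm\sgn\Big(\sum_{j=1}^K c_{ij}\,\sigma_{i_j}(t)\Big),
\]
the minus sign being taken with probability $\eta$, independently for
each $i$ and $t$. A tie is settled by a fresh fair coin, so in
averages we put $\sgn 0=0$.

Write $s_N(t)=N^{-1}\sum_i\sigma_i(t)$ for the magnetization. The
initial configuration is independent of the network and of the noise,
and $s_N(0)$ converges in probability to a number $s(0)$ as
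$N\to\infty$ with $K$ fixed.

\section{Order parameter and main result}\label{sec:result}

As in \cite{HA}, the limit $s(t)=\lim_{N\to\infty}s_N(t)$ is taken
first, and the order parameter is
\[
\Psi=\limsup_{T\to\infty}\frac1T\sum_{t<T}|s(t)| .
\]
A transition at $\eta_c$ is \emph{continuous} if
$\sup_{s(0)}\Psi\to0$ as $\eta\uparrow\eta_c$.

Let $c,c_1,c_2,\dots$ have distribution $\mathrm{P}_c$, let
$x_1,x_2,\dots$ be signs of mean $s$, and let
$\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ be fair signs, all
independent. The \emph{response} of a gate and its \emph{gain} are
\[
F(s)=\E\,\sgn\Big(\sum_{j=1}^K c_jx_j\Big),\qquad
G(s)=\left|\frac{F(s)}{s}\right| ,
\]
with $G(0)=|F'(0)|$. Put $M=\max_{0\le s\le1}G(s)$.

\begin{theorem}
Let $K\ge1$ and $\mathrm{P}_c$ be arbitrary.
\begin{enumerate}
\item[(i)] For every $t$ the limit $s(t)$ exists in probability, and
\begin{equation}\label{eq:map}
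s(t+1)=(1-2\eta)F(s(t)),\qquad
F(s)=2\sum_{m\le K,\ m\ \mathrm{odd}}a_ms^m,
\end{equation}
where
\begin{equation}\label{eq:am}
a_m=\frac12\binom Km\,
\E\Big[\varepsilon_1\cdots\varepsilon_m
\sgn\Big(\sum_{j=1}^Kc_j\varepsilon_j\Big)\Big].
\end{equation}

\item[(ii)] If $M\le1$, then $\Psi=0$ whenever $\eta>0$. If $M>1$,
there is a transition at $\eta_c=\frac12(1-1/M)$: for $\eta>\eta_c$
every $s(0)$ gives $\Psi=0$, and for $\eta<\eta_c$ some $s(0)$ gives
$\Psi>0$.

\item[(iii)] Let $M>1$. The transition is continuous if and only if
$G(s)<G(0)$ for $0<s\le1$. In that case
\begin{equation}\label{eq:etac}
\eta_c=\frac12\Big(1-\frac1{2|a_1|}\Big),
\end{equation}
and $\Psi=0$ at $\eta_c$. For $\eta<\eta_c$ close to $\eta_c$,
$|s(t)|$ then converges to the same $\Psi>0$ along every orbit that
never hits $0$. If also $a_3\ne0$, this limit satisfies
\begin{equation}\label{eq:law}
\Psi\sim\frac{2|a_1|}{\sqrt{|a_3|}}\,(\eta_c-\eta)^{1/2}
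\qquad(\eta\uparrow\eta_c).
\end{equation}
\end{enumerate}
\end{theorem}

The result of \cite{HA} is part (i) together with the case of a
continuous transition with $a_1>1/2$ and $a_3<0$. Orbits that hit $0$
must be excluded because they stay there.

\section{Analytic solution}\label{sec:solution}

Throughout this section, $\mu=1-2\eta$.

\subsection{Dynamics of the order parameter}

Fix $t$ and condition on the initial configuration. Choose two
elements $u,v$ independently and uniformly, and follow their linkages
back through $t$ generations. This involves $n=2(1+K+\dots+K^t)$ draws
of an element. Unless some element is drawn twice, which has
probability at most $n^2/N$, the process coincides with one on two
$K$-ary trees in which every vertex receives fresh linkages, weights
and noise.

On these trees the leaves carry independent signs of mean $s_N(0)$. If
one generation carries independent signs of mean $s$, the next carries
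independent signs of mean $\mu F(s)$, by the definition of $F$. The
two roots are therefore independent, and their mean $y_N$ is the
$t$-th iterate of $\mu F$ at $s_N(0)$. Hence
\begin{align*}
\E\,s_N(t)&=\E\,\sigma_u(t)=y_N+O(n^2/N),\\
\E\,s_N(t)^2&=\E\,\sigma_u(t)\sigma_v(t)=y_N^2+O(n^2/N).
\end{align*}
Thus $s_N(t)-y_N\to0$ in mean square. Since $F$ is a polynomial, as we
see next, $y_N$ converges and the recursion in (\ref{eq:map}) follows.

\subsection{Mean of the input function}

The inputs take the values $e_1,\dots,e_K\in\{-1,+1\}$ with
probability $2^{-K}\prod_j(1+se_j)$, so
\[
F(s)=\E\Big[\sgn\Big(\sum_jc_j\varepsilon_j\Big)
\prod_j(1+s\varepsilon_j)\Big].
\]
Expanding the product and using the symmetry among the indices gives
the coefficients (\ref{eq:am}). Reversing all the $\varepsilon_j$
shows that those with even $m$ vanish. This proves (i).

\subsection{The bifurcation diagram}

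Because $F$ is odd,
\begin{equation}\label{eq:gain}
|s(t+1)|=\mu\,G(|s(t)|)\,|s(t)| .
\end{equation}
If $\mu M<1$, every orbit decays geometrically. If $\mu M>1$, let
$s_0\in[0,1]$ maximize $G$. Since $\mu G(1)\le1$, some $r\in(s_0,1]$
has $\mu G(r)=1$, and the orbit starting at $r$ has $|s(t)|=r$ for all
$t$. This proves (ii). It also shows that the transition is
discontinuous if $G$ has a maximizer $s_0>0$.

Suppose now that $0$ is the only maximizer. Then $M=2|a_1|$, which is
(\ref{eq:etac}). Near $0$ the gain is a positive non-constant
polynomial, so on some interval $[0,\delta]$ the function $G(r)$
strictly decreases while $rG(r)$ increases. Take $\eta\le\eta_c$ so
close to $\eta_c$ that $\mu\max_{[\delta,1]}G<1$. By (\ref{eq:gain}),
$|s(t)|$ enters $[0,\delta]$. The map $r\mapsto\mu rG(r)$ is
increasing on this interval and sends it into itself. Hence $|s(t)|$
is eventually monotone and converges to a fixed point.

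At $\eta=\eta_c$ the only fixed point is $0$. For $\eta<\eta_c$ we
have $\mu G(0)>1$, so an orbit that avoids $0$ cannot converge to $0$.
Its limit is thus the unique root $\Psi\in(0,\delta)$ of
$\mu G(\Psi)=1$, and this root tends to $0$ as $\eta\uparrow\eta_c$.
The transition is therefore continuous. Finally, subtracting
$1-2\eta_c=1/G(0)$ from $1-2\eta=1/G(\Psi)$ gives
\begin{equation}\label{eq:exact}
\eta_c-\eta=\frac{G(0)-G(\Psi)}{2G(0)G(\Psi)}
=\frac{|a_3|}{4a_1^2}\,\Psi^2+O(\Psi^4).
\end{equation}
For $a_3\neq0$ this is (\ref{eq:law}), and the theorem is proved.\qed

\medskip
\noindent\emph{Remark.} The proof does not need the integral
expression for $a_m$ given in \cite{HA}, but it follows at once. Write
$\E e^{i\lambda c}=g(\lambda)+ih(\lambda)$, so that
$\E e^{i\lambda c\varepsilon}=g$ and
$\E\,\varepsilon e^{i\lambda c\varepsilon}=ih$. Dirichlet's integral
$\pi^{-1}\int_{-R}^R\sin(\lambda y)\,d\lambda/\lambda$ converges
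boundedly to $\sgn y$. Inserting it in (\ref{eq:am}) gives, for odd
$m$,
\[
a_m=\frac{(-1)^{(m-1)/2}}{2\pi}\binom Km
\lim_{R\to\infty}\int_{-R}^R
g(\lambda)^{K-m}h(\lambda)^m\,\frac{d\lambda}{\lambda}.
\]

\section{Examples of the analytic solution}\label{sec:examples}

\subsection{Equal weights and non-increasing densities}

The networks simulated in \cite{HA} have weights equal to $1$ or
uniform on $[0,1]$. For these, no premise is needed.

\begin{proposition}
Let $K\ge3$, and let $c$ be a positive constant or a positive variable
with a non-increasing density on $(0,\infty)$. Then $a_1>1/2$,
$a_3<0$, the transition is continuous, and (\ref{eq:law}) holds for
every $s(0)\ne0$.
\end{proposition}

\begin{proof}
It suffices to show that $a_3<0$ and that $F''<0$ on $(0,1)$. Indeed,
$F(0)=0$ and $F(1)=1$, so $F(s)/s$ then decreases strictly from $2a_1$
to $1$, and $F$ vanishes only at $0$.

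Put $\xi_n=\sum_{j\le n}c_jx_j$. For bounded $w$, differentiating the
probabilities $(1\pm s)/2$ one input at a time gives the
Margulis--Russo formula \cite{OD}
\[
\frac{d}{ds}\E\,w(\xi_n)
=\frac n2\,\E\big[w(\xi_{n-1}+c)-w(\xi_{n-1}-c)\big].
\]
With $\psi(z)=\Prob(c>z)+\frac12\Prob(c=z)$ and
$D(y)=\frac12\E[\psi(|y-c|)-\psi(|y+c|)]$, it yields
\begin{equation}\label{eq:deriv}
F'(s)=K\,\E\,\psi(|\xi_{K-1}|),\qquad
F''(s)=-K(K-1)\,\E\,D(\xi_{K-2}).
\end{equation}
For constant weights, the first formula becomes the known expression
(see \cite{ES,Peixoto} for odd $K$)
\begin{equation}\label{eq:maj}
F'(s)=\frac{2\ell+1}{4^\ell}\binom{2\ell}{\ell}(1-s^2)^\ell,
\qquad \ell=\Big\lfloor\frac{K-1}2\Big\rfloor\ge1,
\end{equation}
which settles that case.

Now let $c$ have a non-increasing density $p$, positive on $(0,b)$ and
zero beyond $b\le\infty$. Call a bounded odd function
\emph{admissible} if it is non-negative on $(0,\infty)$ and positive
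on $(0,b)$. The function $D$ is admissible, because $\psi$ is
non-increasing and strictly decreasing on $[0,b)$. If $w$ is
admissible, so is $Aw(y)=\E\,w(y+\varepsilon c)$, by the usual
reflection argument for symmetric unimodal laws. Namely, $Aw$ is odd,
and for $y>0$
\[
Aw(y)=\frac12\int_0^\infty w(z)\,\big[p(|y-z|)-p(y+z)\big]\,dz .
\]
The bracket is non-negative. For $y<b$, its integral over $0<z<b$ is
\[
\Prob(c<y)+\Prob(c<b-y)-\Prob(c>y)\ge\Prob(c<y)>0 .
\]

For $0\le s\le1$, generate each $x_j$ by setting it to $+1$ with
probability $s$ and tossing a fair coin otherwise. If $k$ of the $K-2$
inputs are set, the conditional mean of $D(\xi_{K-2})$ is
$\E\,(A^{K-2-k}D)(c_1+\dots+c_k)$. This is non-negative for every $k$
and positive for $k=1$. By (\ref{eq:deriv}),
$F''(s)\le-d\,s(1-s)^{K-3}$ for some $d>0$. Dividing by $s$ and
letting $s\downarrow0$ gives $12a_3\le-d$.
\end{proof}

For $K=11$ and equal weights, (\ref{eq:maj}) gives $2a_1=693/256$ and
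$\eta_c=437/1386\simeq0.3153$. For uniform weights, (\ref{eq:deriv})
gives $2a_1=11\,\E(1-|U|)_+\simeq2.3131$, where $U$ is a sum of ten
independent variables uniform on $[-1,1]$; hence $\eta_c\simeq0.2838$.
Both values agree with \cite{HA}.

\subsection{Weights for which the square-root law fails}

\begin{proposition}\label{prop:counter}
For $K=11$ there are two bounded, compactly supported, non-symmetric
weight densities with $a_1>1/2$ that behave as follows. For the first,
$a_3>0$, the transition is discontinuous, and $\eta_c$ exceeds the
value (\ref{eq:etac}). For the second, $a_3=0$ and the transition is
continuous with exponent $1/4$.
\end{proposition}

\begin{proof}
Let $L$ be a large integer, $\tau=11/(4L)$, $\kappa\in[1/5,1/4]$ and
$q=(\kappa\tau)^{1/11}$. Take $c=-1$ with probability $q$, and
otherwise take $c$ uniform on $\{12,12^2,\dots,12^L\}$. Each weight
exceeds in size the sum of any ten weights of smaller size. Since $11$
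is odd, every signed sum of eleven weights is a non-zero integer.
Adding to each weight an independent variable uniform on
$(-1/11,1/11)$ therefore produces a density of the required kind with
the same $F$, and we may work with the discrete weights.

By (\ref{eq:maj}), the majority of eleven inputs has response
\[
F_0(s)=\alpha\int_0^s(1-z^2)^5dz
=\alpha s-\tfrac53\alpha s^3+s^5H(s),\qquad\alpha=\tfrac{693}{256}.
\]
The polynomial $H$ is positive on $[0,1]$, since $H(0)=2\alpha$ and
$(1-z^2)^5>1-5z^2$ for $0<z\le1$. Condition on the eleven weights.
\begin{itemize}
\item If all equal $-1$, the response is $-F_0(s)$. This has
probability $\kappa\tau$.
\item If the largest is positive and occurs once, the response is $s$.
\item If all are positive and the only coincidence is between the two
largest, the gate is a majority of three, with response $(3s-s^3)/2$.
This has probability
$\binom{11}2\binom L{10}\,9!\,(1-q)^{11}L^{-11}=2\tau+o(\tau)$.
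\item Otherwise two positive weights coincide, and there is also a
weight $-1$ or a further coincidence of positive weights. This has
probability $O(q/L+1/L^2)=o(\tau)$.
\end{itemize}
The coefficient of $s^m$ in any conditional response is at most
$\binom{11}m$ in size. So as $L\to\infty$, coefficient by coefficient
and uniformly in $\kappa$,
\[
F(s)=s+\tau\big[s-s^3-\kappa\,(s+F_0(s))\big]+o(\tau).
\]
In particular,
\[
2a_1=1+\tau\big[1-\kappa(1+\alpha)\big]+o(\tau),\qquad
2a_3=\tau\big[\tfrac53\alpha\kappa-1\big]+o(\tau).
\]
We have $1+\alpha<4<\frac53\alpha<5$. For large $L$, therefore,
$a_1>1/2$ for every $\kappa$, while $a_3$ is positive at $\kappa=1/4$
and negative at $\kappa=1/5$.

At $\kappa=1/4$ the gain increases to the right of $0$, so $M>G(0)>1$,
and the theorem gives the first example. For the second, choose by
continuity a $\kappa$ with $a_3=0$. Then, uniformly on $[0,1]$,
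\[
G(s)=2a_1-\tau s^4\big[\kappa H(s)+o(1)\big].
\]
Fix $L$ large. The only maximizer of $G$ is $0$, so the transition is
continuous, and the first equality in (\ref{eq:exact}) gives
$\eta_c-\eta\sim C\Psi^4$ with $C>0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The results of \cite{HA} follow from a tree approximation, the
expansion of one product and the identity (\ref{eq:gain}). For any
weight distribution whose gain exceeds one somewhere, the height of
the maximum of $G$ locates the transition and its position decides
whether the transition is continuous.

Asymmetry of the weight density does not by itself imply the
square-root law, even when a transition exists. Continuity and
$a_3\neq0$ are therefore kept as hypotheses of (\ref{eq:law}) for
general weights; Proposition \ref{prop:counter} shows that they must
be. The examples in that proposition use weights of both signs, and we
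have not classified the distributions of positive weights for which
both conditions hold.

\end{document}
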